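# Level Statistics at Fixed Eigenfunctions: A Rigidity Common to All Nondegenerate Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the eigenvalues of a random matrix can still fluctuate once its eigenfunctions, listed in order of energy, are known. For every real symmetric or complex Hermitian Gaussian ensemble with nondegenerate covariance, the conditional spectrum shows level repulsion and logarithmic rigidity. Under a law of large numbers for the spacings, which allows Poisson statistics, the conditional variance of the distance between two distant levels is asymptotically at most the Wigner–Dyson value.

We also find the exact asymptotics for the $N\times N$ Brownian (Rosenzweig–Porter) ensemble with unit diagonal variance and positive off-diagonal variance $o(1/N)$. For typical levels $r$ places apart, with $N^c\le r=o(N)$, the distance is conditionally Gaussian in the limit, with variance $D^2[\ln r+\ln\min(r,1+\Lambda)]/\beta\pi^2$. Here $D$ is the mean spacing, $\Lambda$ the complexity parameter and $\beta$ the Dyson index. In the localized and critical regimes this is half the Wigner–Dyson variance.

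## I. Introduction

The eigenvalues and eigenfunctions of a complex system fluctuate together. Extended states usually come with a rigid spectrum, localized states with Poisson statistics, and multifractal states with an intermediate behavior [2]. Quantitative forms of this connection compare an average over eigenfunctions with an average over spectra. A well-known example is the relation proposed in [3] between the spectral compressibility and a fractal dimension.

Shukla [1] approached the connection through joint distributions of eigenvalues and eigenfunction components. She considered Gaussian ensembles with arbitrary means and variances, and proposed a common description in terms of the size $N$ and a complexity parameter $\Lambda$. Her reference model is the Brownian, or Rosenzweig–Porter [4], ensemble. Its joint density, eq. (10) of [1], couples the eigenvalues explicitly to the overlaps of the eigenfunction intensities. Much is now known about the two marginals of this density: the level correlations [5], the fractal phase [6], and the law of an entire eigenvector [7]. Local laws for very general deformations are given in [8].

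The joint density raises another question. *If all the eigenfunctions are given, how random is the spectrum?* We know of no earlier study of this question for non-invariant ensembles. In the Wigner–Dyson ensembles the eigenfunctions are independent of the spectrum. There the distance $\omega=\lambda_{k+r}-\lambda_k$ between bulk levels, with $r$ a power of $N$, is asymptotically Gaussian with variance [9]

$$\sigma_{\rm WD}^2=\frac{2D^2}{\beta\pi^2}\ln r .$$

For independent levels the variance is of order $D^2r$. One might therefore expect localization to leave the spectrum more uncertain.

We find the opposite. For every nondegenerate Gaussian ensemble, the conditional spectrum obeys repulsion and rigidity bounds with universal constants (Theorem 1). If the spacings satisfy a law of large numbers, the conditional variance of $\omega$ is asymptotically at most $\sigma^2_{\rm WD}$ (Theorem 2). Any larger fluctuation, Poissonian or critical, is then to leading order a function of the eigenfunctions. For typical levels of the non-ergodic Brownian ensemble, with $N^c\le r=o(N)$, we obtain the limiting conditional law (Theorem 3). Its variance falls from $\sigma^2_{\rm WD}$ to $\sigma^2_{\rm WD}/2$ as the states localize.

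The methods have precedents for invariant ensembles. Convexity of the log-gas was used to prove rigidity in [10], and its log-concavity is studied in [11]. Stein's method was applied to it in [12]. Our starting observation is that conditioning on the eigenfunctions makes convexity available without invariance. The reconstruction of a local Hamiltonian from an eigenstate [13] is related in spirit, but it rests on exact linear constraints, which are absent here.

Section II derives the conditional density. Section III treats general ensembles, and Section IV the Brownian ensemble. Section V discusses the role of $\Lambda$, and Section VI concludes. Three technical lemmas are proved in the appendices.

## II. Conditional Probability Density of the Eigenvalues

Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with density $\rho(H)\propto e^{-W(H)}$. We call the ensemble *convex* if $W$ is $C^2$ and its Hessian $W''$ is positive definite.

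Every Gaussian ensemble with nondegenerate covariance is convex, whatever its mean. This includes eq. (1) of [1] when all variances are positive, and in particular the Brownian and power-law banded ensembles. Matrices with some non-random entries are not included.

Write $H=U\,{\rm diag}(\lambda)\,U^\dagger$ with $\lambda_1<\dots<\lambda_N$. Thus the columns of $U$ are ordered by energy; their phases play no role. A subscript $U$ denotes conditioning on $U$. By Weyl's integration formula, the conditional density of $\lambda$ on the ordered chamber is proportional to $e^{-\Phi}$, where

$$\Phi(\lambda)=W\big(U\,{\rm diag}(\lambda)\,U^\dagger\big)-\beta\sum_{i<j}\ln(\lambda_j-\lambda_i).\tag{1}$$

At fixed $U$ the matrix $H$ is linear in $\lambda$, so $\Phi$ is convex. With $X=U\,{\rm diag}(v)\,U^\dagger$, its Hessian is the quadratic form

$$\mathcal E(v)=\mathcal E_0(v)+W''(H)[X,X],\qquad \mathcal E_0(v)=\beta\sum_{i<j}\frac{(v_i-v_j)^2}{(\lambda_i-\lambda_j)^2}.\tag{2}$$

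In analogy with an electrical network, define the resistance $R_{ij}=\sup_{v\ne0}(v_i-v_j)^2/\mathcal E(v)$. Throughout, $k'=k+r$ and $\omega=\lambda_{k'}-\lambda_k$.

We use three standard facts.

- **Brascamp–Lieb inequality** [14]. For a density $e^{-\Phi}$ on an open convex set, with $\Phi''>0$, one has ${\rm Var}f\le\langle\nabla f\cdot(\Phi'')^{-1}\nabla f\rangle$.
- **Prékopa's theorem** [15]. Marginals of log-concave functions are log-concave.
- **Borell's lemma** [16]. An affine function $f$ of a log-concave random vector satisfies $\langle f^4\rangle^{1/4}\le C\langle|f|\rangle$, with $C$ absolute.

**Lemma 1.** *Let $B$ be an open convex subset of the chamber with $\mathbb P_U(B^c)=p<1$. Then $(1-C\sqrt p)\,{\rm Var}_U\,\omega\le\langle R_{kk'}1_B\rangle_U$, with $C$ absolute.*

*Proof.* Let $f$ be $\omega$ minus its mean given $U$ and $B$. The Brascamp–Lieb inequality on $B$ gives $\langle f^21_B\rangle_U\le\langle R_{kk'}1_B\rangle_U$. Cauchy–Schwarz and Borell's lemma give $\langle f^21_{B^c}\rangle_U\le C\sqrt p\,\langle f^2\rangle_U$. Add the two bounds and use ${\rm Var}_U\,\omega\le\langle f^2\rangle_U$. ∎

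## III. Fluctuation Measures for an Arbitrary Convex Ensemble

### A. Level Repulsion and Rigidity at Finite Size

For a set $J$ of labels, let $v_J$ be the mean of $v$ over $J$. Let $\Delta_J$ be the distance between the extreme levels of $J$, and $\mathcal E_0^J$ the part of $\mathcal E_0$ coming from pairs in $J$. For $I\subset J$, Jensen's inequality gives

$$\sum_{j\in J}(v_j-v_I)^2\le\frac{2\Delta_J^2}{\beta|I|}\,\mathcal E_0^J(v).\tag{3}$$

We also have $v_I-v_J=(|I||J|)^{-1}\sum_{i\in I,\,j\in J\setminus I}(v_i-v_j)$. Apply this along a chain $I_0\subset\dots\subset I_m$ with $|I_q|\le2|I_{q-1}|$. Different steps use disjoint sets of pairs, so Cauchy–Schwarz gives

$$(v_{I_0}-v_{I_m})^2\le\frac2\beta\,\mathcal E_0(v)\sum_{q=1}^m\Big(\frac{\Delta_{I_q}}{|I_q|}\Big)^2 .\tag{4}$$

Put $\bar\lambda_j=\langle\lambda_j\rangle_U$. As a measure of the local spacing we take $d_k=\max_{j\ne k}|\bar\lambda_j-\bar\lambda_k|/|j-k|$.

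**Theorem 1.** *For every convex ensemble, every $N\ge2$ and almost every $U$, the following hold with $C$ absolute.*

*(a) The relative fluctuations of all level distances satisfy*
$$\sum_{i<j}{\rm Var}_U\ln(\lambda_j-\lambda_i)\le\frac{N-1}{\beta}.$$

*(b) Let $s=(\lambda_{k+1}-\lambda_k)/(\bar\lambda_{k+1}-\bar\lambda_k)$, and let $p_\beta(s)\propto s^\beta e^{-(\beta+1)s}$ be the semi-Poisson density. Then $\langle\phi(s)\rangle_U\le\int\phi\,p_\beta$ for every continuous convex $\phi$ on $[0,\infty)$. In particular, $\mathbb P_U(s\le x)\le Cx^{\beta+1}$.*

*(c) For all $k<k'$, one has ${\rm Var}_U\,\omega\le C(d_k^2+d_{k'}^2)\ln(2r)$.*

*Proof.* (a) Let $\mathcal L$ be the matrix of $\mathcal E_0$. By the Brascamp–Lieb inequality, $\beta$ times the sum is at most the mean of
$$\sum_{i<j}\frac{\beta R_{ij}}{(\lambda_i-\lambda_j)^2}={\rm Tr}\,[(\Phi'')^{-1}\mathcal L].$$
Since $0\le\mathcal L\le\Phi''$, this trace is at most ${\rm rank}\,\mathcal L=N-1$. This is the argument behind Foster's theorem for networks.

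(b) Removing the factor $(\lambda_{k+1}-\lambda_k)^\beta$ from $e^{-\Phi}$ leaves a log-concave function. By Prékopa's theorem, the density $p$ of $s$ is such that $p/p_\beta$ is log-concave. Hence $\{p>p_\beta\}$ is an interval. We may assume it is nonempty, with endpoints $s_1<s_2$.

We now use the crossing argument of [17]. The two densities have equal mass and mean. Thus $s_2<\infty$, since otherwise $\int(s-s_1)(p-p_\beta)>0$. Subtract from $\phi$ the affine function that agrees with it at $s_1$ and $s_2$. The product of the difference with $p-p_\beta$ is nonpositive, which proves the inequality. For the last claim take $\phi=(2x-s)_+/x$.

(c) Join each of $\{k\}$ and $\{k'\}$ to $[k,k']$ by a chain of at most $\lceil\log_2(r+1)\rceil$ steps through intervals. By (4), $R_{kk'}\le(4/\beta)\sum_I(\Delta_I/|I|)^2$, summed over both chains. If the interval $I$ contains $k$, then $\langle\Delta_I\rangle_U\le|I|d_k$, so $\langle\Delta_I^2\rangle_U\le C|I|^2d_k^2$ by Borell's lemma. The same holds for $k'$. The Brascamp–Lieb inequality finishes the proof. ∎

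By the Hardy–Littlewood maximal inequality, at most $C(\bar\lambda_N-\bar\lambda_1)/y$ labels have $d_k>y$. So, outside a small fraction of labels, $d_k$ is at most a constant times $(\bar\lambda_N-\bar\lambda_1)/N$. The eigenfunctions fix the distance between any two of the remaining levels to within $O(\sqrt{\ln N})$ such spacings, in root mean square.

### B. The Wigner–Dyson Variance as an Upper Bound

Consider a sequence of convex ensembles, labels $k$ and $k'=k+r$ with $r\to\infty$, and a spacing $D>0$. We allow $k$ and $D$ to be random and independent of $H$; they are then included in the conditioning. For $\alpha\in\{k,k'\}$ and $1\le|m|\le r$, put
$$x_{\alpha m}=\frac{\lambda_{\alpha+m}-\lambda_\alpha}{mD}.$$
Call the pair $k,k'$ *regular* if these ratios are defined with probability tending to one, and

- **(R1)** $\max_{\alpha,m}x_{\alpha m}$ is bounded in probability;
- **(R2)** for each $\epsilon>0$, $\max_{\alpha,\,|m|\ge r^\epsilon}|x_{\alpha m}-1|\to0$ in probability.

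This is only a law of large numbers. Independent exponential spacings satisfy it.

**Theorem 2.** *For a regular pair in any sequence of convex ensembles,*
$${\rm Var}_U\,\omega\le(1+o_P(1))\,\frac{2D^2}{\beta\pi^2}\ln r,$$
*where $o_P(1)$ tends to zero in probability.*

*Proof.* Fix large $M,L$ and a small $\epsilon$. Put $r_0=r^\epsilon$ and $r_2=r^{1-\epsilon}$. Let $B$ be the set of spectra for which all $x_{\alpha m}<M$, and $|x_{\alpha m}-1|<\epsilon_N$ whenever $|m|\ge r_0/2$. These are linear inequalities, so $B$ is convex. If $\epsilon_N\to0$ slowly enough, $\limsup\mathbb P(B^c)$ is small for large $M$, uniformly in $\epsilon$. We now bound $R_{kk'}$ on $B$.

Put $f_\alpha(x)=v_{\alpha+\lfloor x\rfloor}$. For $r_0\le p\le q\le r_2$ define

$$\mathcal D(p,q)=\frac\beta{D^2}\sum_{\alpha}\iint\limits_{\substack{p\le|x|\le q\\ 1/L\le\ln|y/x|\le L}}\frac{(f_\alpha(x)-f_\alpha(y))^2}{(x-y)^2}\,dx\,dy .$$

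In this region $|x-y|\ge(1-e^{-1/L})|y|$. On $B$ the corresponding levels are therefore at distance $(1+o(1))D|x-y|$. For large $r$, the two values of $\alpha$ involve disjoint labels, and each unordered pair of labels is covered with area at most one. Hence

$$\mathcal D(r_0,r_2)\le(1+o(1))\,\mathcal E_0(v).\tag{5}$$

Substitute $x=\pm e^\tau$ and $y=\pm e^{\tau+s}$. Summed over the four choices of sign, $dx\,dy/(x-y)^2$ becomes $\kappa(s)\,d\tau\,ds$, where

$$\kappa(s)=\frac1{2\sinh^2(s/2)}+\frac1{2\cosh^2(s/2)}=4\sum_{m\ {\rm odd}}me^{-ms},\qquad\int_0^\infty s^2\kappa(s)\,ds=\pi^2 .\tag{6}$$

Let $\phi_\alpha(\tau)=[f_\alpha(e^\tau)+f_\alpha(-e^\tau)]/2$. By Jensen's inequality over the signs, each double integral in $\mathcal D$ is at least $\iint\kappa(s)[\phi_\alpha(\tau)-\phi_\alpha(\tau+s)]^2\,d\tau\,ds$. Define

$$\kappa_L=\int_{1/L}^Ls^2\kappa(s)\,ds,\qquad A_\alpha(p)=\frac1{\kappa_L}\int_{1/L}^Lds\;s\,\kappa(s)\int_{\ln p}^{\ln p+s}\phi_\alpha(\tau)\,d\tau .$$

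Then $\kappa_L[A_\alpha(p)-A_\alpha(q)]=\iint s\,\kappa(s)[\phi_\alpha(\tau)-\phi_\alpha(\tau+s)]\,d\tau\,ds$ over the same region. Cauchy–Schwarz gives

$$\sum_\alpha|A_\alpha(p)-A_\alpha(q)|\le\Big[\frac{2D^2}{\beta\kappa_L}\,\ln\frac qp\;\mathcal D(p,q)\Big]^{1/2}.\tag{7}$$

It remains to treat the scales below $r_0$ and above $r_2$. The number $A_\alpha(p)$ is an average of $v$ over $J_p=\{j:|j-\alpha|\le e^Lp+1\}$, with weights at most $C_L/|J_p|$. By (3), $|A_\alpha(p)-v_{J_p}|\le C_LMD\,\mathcal E_0^{1/2}$.

Now use (4) to join $\{\alpha\}$ to $J_{r_0}$, and to join both $J_{r_2}$ and $[k,k']$ to $[\alpha-r,\alpha+r]$. These chains have $O(\epsilon\ln r)+C_L$ steps, each with $\Delta_I/|I|\le MD$. For large $r$ we obtain, with $C_0$ absolute,

$$|v_{k'}-v_k|\le\sum_\alpha|A_\alpha(r_0)-A_\alpha(r_2)|+C_0MD\,[\epsilon\ln r\;\mathcal E_0(v)]^{1/2}.\tag{8}$$

Equations (5), (7) and (8) show that on $B$
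$$R_{kk'}^{1/2}\le D\sqrt{\ln r}\,\Big[\sqrt{2/\beta\kappa_L}+C_0M\sqrt\epsilon+o(1)\Big].$$
By Markov's inequality, $\mathbb P_U(B^c)$ is small with high probability when $M$ is large. Apply Lemma 1, choosing first $M$ large, then $\epsilon$ small and $L$ large. ∎

## IV. Conditional Fluctuations in the Brownian Ensemble

Let $H={\rm diag}(a_n)+V$, with independent entries up to Hermitian symmetry. The $a_n$ have the standard Gaussian density $F$. The matrix $V$ has zero diagonal and centered Gaussian entries, real or circular complex, with $\langle|V_{nm}|^2\rangle=t$. Let $E_k$ be the $k/N$ quantile of $F$. The local mean spacing and the complexity parameter are

$$D=\frac1{NF(E_k)},\qquad\Lambda=\frac t{D^2}.$$

**Theorem 3.** *Let $\beta\in\{1,2\}$, and let $t=t_N>0$ satisfy $Nt\to0$. Let $N^c\le r=o(N)$ for some fixed $c>0$. Choose $k$ uniformly from $\{1,\dots,N-r\}$, independently of $H$. Put*

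$$\sigma^2=\frac{D^2}{\beta\pi^2}\,(\ln r+\ln b),\qquad b=\min(r,1+\Lambda).\tag{9}$$

*Then ${\rm Var}_U\,\omega/\sigma^2\to1$ in probability. Moreover, the total variation distance between the conditional law of $(\omega-\langle\omega\rangle_U)/\sigma$ and the standard Gaussian law tends to zero in probability.*

No lower bound on $t$ is needed beyond $t>0$. The proof occupies the rest of this section.

### A. The Stiffness Due to the Eigenfunctions

Here $W=\frac12{\rm Tr}H^2+\frac\mu2\sum_{n\ne m}|H_{nm}|^2$, with $\mu=\beta/2t-1$. Put $P_{nj}=|U_{nj}|^2$ and $w_n=\sum_jP_{nj}v_j$. Since $\sum_{m\ne n}|X_{nm}|^2=(X^2)_{nn}-X_{nn}^2$, eq. (2) becomes

$$\mathcal E(v)=\mathcal E_0(v)+\mathcal E_1(v)+\sum_jv_j^2,\qquad\mathcal E_1(v)=\mu\sum_{n,j}P_{nj}(v_j-w_n)^2 .\tag{10}$$

The form $\mathcal E_1$ is the Hessian of the coupling term in eq. (10) of [1].

The idea of the proof is as follows. Beyond the width $\Gamma=Nt$, perturbation theory suggests $P_{nj}\approx t/(\lambda_j-a_n)^2$ on average. The factor $t$ cancels against $\mu$, and $\mathcal E_1$ becomes a second copy of $\mathcal E_0$. Below $\Gamma$, which corresponds to about $\Lambda$ levels, $\mathcal E_1$ is negligible. The lemmas below make this precise.

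Fix $K>2$ and $0<\epsilon<1/12$, and put
$$\delta=c\epsilon/10,\qquad\eta=N^{4\delta}(\Gamma+1/N).$$
We keep $r_0=r^\epsilon$ and $r_2=r^{1-\epsilon}$. Since $K$ is arbitrary, we may restrict attention to labels with $|E_k|\le K-2$, for which $D\asymp1/N$. From now on $C$ may depend on $K$ and $\epsilon$.

Introduce the weighted local density of states
$$\nu_n=\sum_jP_{nj}(\lambda_j-a_n)^2\,\delta_{\lambda_j}.$$
For an energy interval $J$, the symbol $|J|$ denotes its length.

**Lemma 2.** *For large $N$ there is an event $\mathcal G$ of probability at least $1-N^{-20}$ on which the following hold, uniformly in $n$ and in intervals $J\subset[-K,K]$ with $|J|\ge N^{-1+\delta}$.*

*(i) The number of $\lambda_j$ in $J$ and the number of $a_n$ in $J$ are both $(1+o(1))N\int_JF$. Also $\lambda_j=E_j+o(1)$ whenever $|E_j|\le K$.*

*(ii) $\nu_n(\mathbb R)\le2\Gamma$ and $\nu_n(J)\le C\Gamma|J|$.*

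*(iii) If ${\rm dist}(a_n,J)\ge N^\delta\Gamma$, then $\nu_n(J)=(1+o(1))\Gamma\int_JF$.*

**Lemma 3.** *Suppose $\eta\le1$. Let $\mathcal E_0^{\rm far}$ be the part of $\mathcal E_0$ coming from pairs of levels in $[-K+1,K-1]$ at distance at least $\eta$. On $\mathcal G$, uniformly in $v\in\mathbb R^N$,*
$$\mathcal E_0^{\rm far}(v)\le\mathcal E_1(v)+o(1)\,\mathcal E(v).$$

The reverse comparison is needed only for smooth $v$. Write
$$h[x,y]=\frac{h(x)-h(y)}{x-y},\qquad Q(h)=\frac\beta{2D^2}\iint h[x,y]^2\,dx\,dy,$$
$$v^h_j=h(\lambda_j-\lambda_{k'})-h(\lambda_j-\lambda_k).$$

**Lemma 4.** *Let $h$ be smooth and vanish for $|x|\ge3r_2D$. Suppose $|h|\le\ln r$ and $|h^{(m)}(x)|\le C(|x|+\zeta)^{-m}$ for $m=1,2$, where $N^{-1+4\delta}\le\zeta\le r_2D$. On $\mathcal G$,*
$$\mathcal E_0(v^h)\le(2+o(1))\,Q(h)+o(N^2).$$
*If $\zeta\ge\eta$, the same bound holds for $\mathcal E_1(v^h)$.*

Lemma 2 is proved in Appendix A, and Lemmas 3 and 4 in Appendix B.

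### B. Upper Bound on the Variance

The pair $k,k'$ is regular. Condition (R2) follows from Lemma 2(i), since $\delta$ can be taken arbitrarily small. For (R1), note that on $\mathcal G$ the levels with $|E_j|\le K$ span a bounded interval. By the maximal inequality, at most $CN/M$ of the admissible labels $k$ have $\max x_{\alpha m}\ge M$. This is the only place where we average over $k$ inside the bulk.

We may thus use the set $B$ and eqs. (5)–(8). Put $r_1=\min(br^\epsilon,r_2)$.

If $r_1<r_2$, then $b=1+\Lambda$ and $r_1D=r^\epsilon(D+t/D)\gg\eta$. Hence $\eta\le1$, and on $B\cap\mathcal G$ all pairs in $\mathcal D(r_1,r_2)$ belong to $\mathcal E_0^{\rm far}$. Lemma 3 and (5) give

$$\mathcal D(r_0,r_1)+2\,\mathcal D(r_1,r_2)\le(1+o(1))\,\mathcal E(v).$$

If $r_1=r_2$, this inequality follows from (5) alone. Apply (7) to both ranges and use Cauchy–Schwarz:

$$\Big(\sum_\alpha|A_\alpha(r_0)-A_\alpha(r_2)|\Big)^2\le(1+o(1))\,\frac{D^2}{\beta\kappa_L}\Big[2\ln\frac{r_1}{r_0}+\ln\frac{r_2}{r_1}\Big]\mathcal E(v).$$

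The bracket equals $\ln(r_1/r_0)+\ln(r_2/r_0)$, which is at most $\ln b+\ln r$. With (8), this bounds $R_{kk'}$ on $B\cap\mathcal G$. Off $\mathcal G$ we have $R_{kk'}\le2$ by (10), so that event contributes $o_P(N^{-2})$. Lemma 1 now gives, as in Theorem 2,

$${\rm Var}_U\,\omega\le(1+o_P(1))\,\sigma^2 .\tag{11}$$

### C. Lower Bound and the Gaussian Limit

We use an argument of Cramér–Rao type. For a smooth vector field $v(\lambda)$ put $\nabla^*v=v\cdot\nabla\Phi-\nabla\cdot v$. The density $e^{-\Phi}$ is a polynomial times a Gaussian, and it vanishes on the walls of the chamber. For the fields $v=v^h$, the function $\nabla^*v$ is smooth up to the walls, because $v_i=v_j$ whenever $\lambda_i=\lambda_j$. Integration by parts gives

$$\langle\psi\,\nabla^*v\rangle_U=\langle v\cdot\nabla\psi\rangle_U,\qquad\langle(\nabla^*v)^2\rangle_U=\langle\mathcal E(v)+{\rm Tr}(\nabla v)^2\rangle_U,\tag{12}$$

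where $\nabla v$ is the Jacobian matrix. The second formula follows from the first and the identity
$$v\cdot\nabla(\nabla^*v)=\mathcal E(v)+{\rm Tr}(\nabla v)^2+\nabla^*[(v\cdot\nabla)v].$$

*Choice of the field.* Put $r_*=\max(r_0,br^{-\epsilon})$, so that $r_*\le r_1$. Let $T_1=\ln(r_*/r_0)$ and $T_2=\ln(r_2/r_1)$. Take a smooth probability density $\varphi$ supported in $[0,1]$, and define

$$\chi_1=\varphi*1_{[\ln r_0,\ln r_*]},\qquad\chi_2=\tfrac12\,\varphi*1_{[\ln r_1,\ln r_2]},\qquad g_i(x)=\int_{\ln|x/D|}^\infty\chi_i(\tau)\,d\tau .$$

Let $g=g_1+g_2$ and $v=v^g$. The maximum of $g$ is $T=g(0)=T_1+T_2/2$. Since $T_1\ge\ln b-2\epsilon\ln r$ and $T_2\ge\ln(r/b)-2\epsilon\ln r$,

$$2T\ge(1-6\epsilon)(\ln r+\ln b).\tag{13}$$

*Its energy.* If $h(x)=\int_{\ln|x/D|}^\infty\chi$, then (6) and Cauchy–Schwarz give
$$Q(h)=\frac\beta{D^2}\int d\tau\int_0^\infty ds\;\kappa(s)\Big(\int_\tau^{\tau+s}\chi\Big)^2\le\frac{\beta\pi^2}{D^2}\int\chi^2 .$$
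For large $r$ the supports of $\chi_1$ and $\chi_2$ are disjoint. Apply Lemma 4 to $g$ with $\zeta=r_0D$, and, if $T_2>0$, to $g_2$ with $\zeta=r_1D$. On $\mathcal G$ we get

$$\mathcal E_0(v)\le\frac{2\beta\pi^2}{D^2}\Big(T_1+\frac{T_2}4+o(\ln r)\Big),\qquad\mathcal E_1(v^{g_2})\le\frac{2\beta\pi^2}{D^2}\Big(\frac{T_2}4+o(\ln r)\Big).$$

If $g_1\ne0$, then $r_*=br^{-\epsilon}$ and $r^{2\epsilon}<b\le2\Lambda$, so $\mu b\le\beta/D^2$. Replacing the mean $w_n$ by zero in (10) can only increase the sum. Thus
$$\mathcal E_1(v^{g_1})\le\mu\sum_j(v_j^{g_1})^2\le C\mu r_*\ln^2r=o(N^2).$$
Also $\sum_jv_j^2\le N\ln^2r$, and Lemma 2(i) gives
$$|{\rm Tr}(\nabla v)^2|\le C\sum_{\alpha,j}g'(\lambda_j-\lambda_\alpha)^2\le CN^2/r_0 .$$

Off $\mathcal G$, use $|g'|\le CN$ and the bounds (B2) of Appendix B, which hold for every $H$. They show that the integrand on the right of the second formula in (12) is at most $CN^4+CN^2\,{\rm Tr}V^2/t$. This quantity has $L^2$ norm $O(N^4)$ for every $t$, so its expectation on $\mathcal G^c$ is $O(N^{-6})$. Altogether,

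$$\langle(\nabla^*v)^2\rangle_U\le(1+o_P(1))\,\frac{2\beta\pi^2}{D^2}\,T.\tag{14}$$

*Comparison of the two bounds.* Put
$$\xi=\frac{\omega-\langle\omega\rangle_U}\sigma,\qquad Z=\frac{\sigma\,\nabla^*v}{2T},\qquad\theta=\frac{v_{k'}-v_k}{2T}=1-\frac{g(\omega)}T .$$
Then $0\le\theta\le1$. On $\mathcal G$ we have $\omega=(1+o(1))rD$, so $\theta=1$. For Lipschitz $\psi$, eq. (12) gives

$$\langle Z\psi(\xi)\rangle_U=\langle\theta\,\psi'(\xi)\rangle_U .\tag{15}$$

In particular $\langle Z\xi\rangle_U=1-o_P(1)$. By (11), $\langle\xi^2\rangle_U\le1+o_P(1)$. By (13) and (14), $\langle Z^2\rangle_U\le1+12\epsilon+o_P(1)$. It follows that
$$\langle\xi^2\rangle_U\ge(1+12\epsilon)^{-1}-o_P(1),\qquad\langle(\xi-Z)^2\rangle_U\le12\epsilon+o_P(1).$$

By Stein's lemma [18], the total variation distance from the law of $\xi$ to the standard Gaussian law is at most $\sup|\langle\psi'(\xi)-\xi\psi(\xi)\rangle_U|$. The supremum is over $\psi$ with $|\psi|\le\sqrt{\pi/2}$ and $|\psi'|\le2$. By (15) it is at most
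$$2\langle1-\theta\rangle_U+\sqrt{\pi/2}\;\langle(\xi-Z)^2\rangle_U^{1/2}.$$
Since $\xi$ does not depend on $\epsilon$, and $\epsilon$ is arbitrary, Theorem 3 follows. ∎

## V. The Parameter $\Lambda$

Under the assumptions of Theorem 3,

$$\frac{{\rm Var}_U\,\omega}{\sigma_{\rm WD}^2}=\frac12\Big[1+\frac{\ln\min(r,1+\Lambda)}{\ln r}\Big]+o_P(1).\tag{16}$$

To leading order, the size, the energy and the coupling enter only through $\Lambda$. This is a scaling of the kind proposed in [1]. There are three regimes.

**(i) $r\le\Lambda$.** The ratio tends to one. The constant in Theorem 2 therefore cannot be improved.

**(ii) $\Lambda$ bounded.** This covers the localized regime and the critical Brownian ensemble of [1], where $t\propto N^{-2}$. The ratio tends to $1/2$, as though $\beta$ had been doubled.

The effect is clearest when $N^3t\to0$. Then $\|V\|=o_P(1/N)$, so the bulk levels lie within $o_P(D)$ of the ordered $a_n$, and $\omega$ fluctuates on the Poisson scale $D\sqrt r$. Yet $U$ determines $\omega$ to within order $D\sqrt{\ln r}$, however small $t$ is.

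At $t=0$, by contrast, $U$ is a permutation independent of the ordered levels, and conditioning has no effect. The limit $t\to0$ is thus singular, and nondegeneracy cannot be dropped from Theorem 2.

**(iii) The fractal phase.** Let $t=N^{-\gamma}$ with $1<\gamma<2$. The eigenfunctions then have fractal dimension $D_2=2-\gamma$ [6,7]. For $r=N^{1-o(1)}$ with $r=o(N)$, eq. (16) gives

$$\frac{{\rm Var}_U\,\omega}{\sigma_{\rm WD}^2}\longrightarrow\frac{1+D_2}2\quad\text{in probability}.$$

For this ensemble, this is an exact relation between spectral rigidity and a fractal dimension. It concerns the fluctuations that remain at fixed eigenfunctions, whereas the relation of [3] concerns the total fluctuations.

## VI. Conclusion

In a nondegenerate Gaussian ensemble with regular spacings, the fluctuation of a long level distance has two parts. One is a function of the ordered eigenfunctions; it depends on the ensemble and may be as large as for independent levels. The other is never asymptotically larger than in the Wigner–Dyson ensembles. For the non-ergodic Brownian ensemble we have shown that this second part is asymptotically Gaussian, with variance (9).

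Theorem 3 is proved for a typical label $k$ and for equal off-diagonal variances. The cancellation of $t$ in $\mathcal E_1$ suggests that the factor $1/2$ persists for other variance profiles at weak coupling, but we have not proved this. For critical power-law banded matrices Theorem 1 applies, while the exact conditional variance and its relation to the multifractal dimensions remain open.

## Appendix A: Estimates of the Local Density of States

We prove Lemma 2 by the usual Schur complement method. Much more general local laws are known [8]. The direct argument below is uniform as $t\to0$.

Let $G=(H-z)^{-1}$. Let $m$, $m_a$ and $m_0$ be the Stieltjes transforms of the empirical law of the $\lambda_j$, the empirical law of the $a_n$, and $F$. The function $m_0$ is bounded and Lipschitz in the upper half plane, and ${\rm Im}\,m_0$ is bounded below on its bounded subsets.

Let $V_n$ be the $n$th column of $V$ without its diagonal entry, and $G^{(n)}$ the resolvent of the corresponding minor of $H$. Then
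$$G_{nn}=\frac1{a_n-z-\Sigma_n},\qquad\Sigma_n=V_n^\dagger G^{(n)}V_n .$$

*Concentration.* Given the minor, $\Sigma_n=t\sum_jy_j/(\lambda^{(n)}_j-z)$, where the $\beta y_j$ are independent $\chi^2_\beta$ variables. Bernstein's inequality gives
$$|\Sigma_n-t\,{\rm Tr}\,G^{(n)}|\le t\ln^2N\;\big({\rm Im}\,{\rm Tr}\,G^{(n)}/{\rm Im}\,z\big)^{1/2},$$
except with probability smaller than any power of $1/N$. By interlacing, $|{\rm Tr}\,G-{\rm Tr}\,G^{(n)}|\le\pi/{\rm Im}\,z$. Bernstein's inequality also applies to $m_a$, whose terms are bounded by $1/{\rm Im}\,z$ and have variance at most $C/{\rm Im}\,z$.

Put $\eta_0=N^{-1+\delta/2}$. With probability at least $1-N^{-21}$, we obtain for all $n$, all $|z|\le K+4$ and ${\rm Im}\,z\ge\eta_0$,

$$\|V_n\|^2\le2\Gamma,\qquad m_a=m_0+o(1),\qquad|\Sigma_n-\Gamma m|\le o(\Gamma)\,(1+{\rm Im}\,m)^{1/2}.\tag{A1}$$

Uniformity in $z$ follows from a polynomial net, since $m$, $m_a$ and $\Sigma_n/\Gamma$ are $2N^2$-Lipschitz there.

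Let $\mathcal G$ be the intersection of this event with two standard ones: $\|V\|\le C\sqrt\Gamma$, and the empirical distribution function of the $a_n$ is within $N^{-1/4}$ of its mean. By Weyl's inequality, these give $\lambda_j=E_j+o(1)$ whenever $|E_j|\le K$.

*The self-consistent equation.* We claim that $m=m_0+o(1)$ for $|{\rm Re}\,z|\le K+1$ and $\eta_0\le{\rm Im}\,z\le1$. At ${\rm Im}\,z=1$ this follows from $|G_{nn}-(a_n-z)^{-1}|\le|\Sigma_n|\le2\Gamma$.

Suppose that $|m-m_0|\le\frac12{\rm Im}\,m_0$ at a point $z$, and put $z'=z+\Gamma m$. Then ${\rm Im}\,z'\ge\eta_0+\Gamma/C$, so $\Sigma_n-\Gamma m=o({\rm Im}\,z')$. Hence
$$|m(z)-m_a(z')|\le\frac1N\sum_n\frac{o({\rm Im}\,z')}{|a_n-z'|^2}=o(1)\,{\rm Im}\,m_a(z')=o(1).$$
Since $|z'-z|\le C\Gamma\to0$, we get $m(z)=m_0(z)+o(1)$. Continuity in ${\rm Im}\,z$ proves the claim. In particular, $\Sigma_n=\Gamma(m_0+o(1))$.

*Passage to intervals.* The measure $\nu_n$ has mass $\|V_n\|^2\le2\Gamma$. Its Stieltjes transform is
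$$(a_n-z)^2G_{nn}-(a_n-z)=\Sigma_n(1+\Sigma_nG_{nn}).$$
In the region above, $|\Sigma_nG_{nn}|\le|\Sigma_n|/{\rm Im}\,\Sigma_n\le C$. If $|a_n-{\rm Re}\,z|\ge N^\delta\Gamma$, then $\Sigma_nG_{nn}=o(1)$.

Let $\nu$ be $\nu_n/\Gamma$ or one of the two empirical laws, and let $m_\nu$ be its transform. We have shown that $m_\nu(x+i\eta_0)$ is bounded for $|x|\le K+1$. Thus intervals of length $\eta_0$ in this range have mass at most $C\eta_0$, which proves (ii).

The indicator of $J$ differs from its Poisson smoothing at height $\eta_0$ by at most $\min(1,C\eta_0/{\rm dist}(x,\partial J))$. Therefore
$$\Big|\nu(J)-\frac1\pi\int_J{\rm Im}\,m_\nu(x+i\eta_0)\,dx\Big|\le C\eta_0\ln N=o(|J|).$$
Since ${\rm Im}\,m_0(x+i\eta_0)=\pi F(x)+o(1)$, this proves (i) and (iii). ∎

## Appendix B: Comparison of the Forms $\mathcal E_0$ and $\mathcal E_1$

*Proof of Lemma 3.* Cover $[-K+1,K-1]$ by consecutive cells of length $\ell=\eta N^{-2\delta}$. For a cell $I$, let $N_I\asymp N\ell$ be the number of its levels, and $v_I$ the mean of $v$ over them. Let $I^*$ be the concentric interval of length $3\ell$. Call an ordered pair of cells *far* if its distance $d_{IJ}$ is at least $\eta/2$. By (3) and Lemma 2(i),

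$$\Theta:=\sum_I\sum_{\lambda_j\in I^*}(v_j-v_I)^2\le\frac{C\ell}N\,\mathcal E_0,\qquad\sum_{J\text{ far from }I}\frac{N_J}{d_{IJ}^2}\le\frac{CN}\eta .\tag{B1}$$

Separating the cell means from the deviations inside the cells gives
$$\mathcal E_0^{\rm far}\le S+\frac{CN}\eta\,\Theta=S+o(\mathcal E_0),\qquad S=\frac\beta2\sum_{\rm far}\frac{N_IN_J}{d_{IJ}^2}(v_I-v_J)^2 .$$
For $a_n\in I$ and a far cell $J$, Lemma 2(iii) gives $\mu\sum_{\lambda_j\in J}P_{nj}=(1+o(1))\,\beta N_J/2d_{IJ}^2$. There are $(1+o(1))N_I$ such sites $n$. Therefore
$$S=(1+o(1))\,\mu\sum_{\rm far}\ \sum_{a_n\in I,\ \lambda_j\in J}P_{nj}\,(v_I-v_J)^2 .$$

Write $v_I-v_J=(v_I-w_n)+(w_n-v_j)+(v_j-v_J)$ and apply Minkowski's inequality. The weighted sum of squares of the middle term is at most $\mathcal E_1$. It suffices to show that the other two sums are $o(\mathcal E)$.

For the last term, apply Lemma 2(ii) to an interval of length $N^{-1+\delta}$ around $\lambda_j$. This gives $\mu P_{nj}\le CN^\delta/d_{IJ}^2$. By (B1), the sum is at most $CN^{1+\delta}\Theta/\eta\le CN^{-\delta}\mathcal E_0$.

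For the first term, Lemma 2(ii) and a dyadic decomposition give $\sum_{\lambda_j\notin I^*}P_{nj}\le C\Gamma/\ell\le\frac12$ when $a_n\in I$. Hence
$$(v_I-w_n)^2\le4\sum_{\lambda_j\in I^*}P_{nj}\big[(v_j-w_n)^2+(v_j-v_I)^2\big].$$
Sum over $n$ and use $\sum_nP_{nj}=1$. By (B1), the first term contributes at most
$$\frac{CN}\eta\Big(\frac{\mathcal E_1}\mu+\Theta\Big)\le\frac{C\Gamma}\eta\,\mathcal E_1+\frac{C\ell}\eta\,\mathcal E_0=o(\mathcal E).\qquad∎$$

*Proof of Lemma 4.* Put $\tilde h(x)=h(x-\lambda_{k'})-h(x-\lambda_k)$. Replacing the mean $w_n$ by $\tilde h(a_n)$ in (10) can only increase the sum, and $\mu\le\beta/2t$. Thus, for $i=0,1$,

$$\mathcal E_i(v^h)\le\frac\beta2\int\tilde h[x,y]^2\,d\pi_i,\qquad\pi_0=\sum_{j,j'}\delta_{\lambda_j}\otimes\delta_{\lambda_{j'}},\quad\pi_1=\frac1t\sum_n\delta_{a_n}\otimes\nu_n .\tag{B2}$$

Let $I,J\subset[-K,K]$ be intervals of length at least $N^{-1+\delta}$. By Lemma 2, $\pi_i(I\times J)\le CN^2|I||J|$, and the strips $I\times\mathbb R$ and $\mathbb R\times I$ have mass at most $CN^2|I|$.

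The integrand vanishes unless $x$ or $y$ lies in the support of $\tilde h$. By a dyadic decomposition, the region $|x-y|\ge rD/2$ therefore contributes at most $CN^2(r_2/r)\ln^2r=o(N^2)$.

In the remaining region only one of the two translates of $h$ is involved. Both points lie within $rD$ of its center, where $NF=(1+o(1))/D$. Measure $x$ and $y$ from that center, and put $z=|x|+|y|+\zeta$. Then

$$|h[x,y]|\le\frac{C\ln r}z,\qquad|\nabla h[x,y]|\le\frac{C\ln r}{\zeta z}.\tag{B3}$$

For $|x-y|\le z/4$ these follow from $h[x,y]=\int_0^1h'(x+s(y-x))\,ds$. Otherwise they follow from $|h|\le\ln r$ and $\partial_xh[x,y]=(h'(x)-h[x,y])/(x-y)$.

Divide the region into squares of side $\ell=\zeta N^{-2\delta}$. By Lemma 2, a square at distance at least $\ell$ from the diagonal has mass $(1+o(1))\ell^2/D^2$. For $\pi_1$ this uses $\ell\ge N^\delta\Gamma$, which holds when $\zeta\ge\eta$.

By (B3), the squares nearer the diagonal contribute at most $CN^2(\ell/\zeta)\ln^2r$. The oscillation of $h[x,y]^2$ within the other squares causes a total error of at most $CN^2(\ell/\zeta)\ln^3N$. Both errors are $o(N^2)$. Each translate therefore contributes at most $(1+o(1))Q(h)+o(N^2)$. ∎
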